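# Long-run lower expectations with Kuznetsov's independence condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take a sequence of finite-valued variables that satisfy Kuznetsov's independence condition and share a marginal credal set $K$, a polytope with rational vertices. We study the lower expectation of the long-run average of a function of $k$ consecutive variables. If $K$ is a simplex, this value can be computed in polynomial time. The main result is that, for every other $K$, there is a $k$ for which it is undecidable whether the value is nonnegative, although the value can be approximated. For the same $k$, the set of stationary marginals is not semialgebraic. For finite sequences and position-dependent functions, the corresponding exact problem is EXP-complete. The proofs rest on a universality theorem: if $K$ is not a simplex, every pointed rational polyhedral cone arises, through faces and quotients, from a Kuznetsov's extension of copies of $K$.

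**Keywords**

Credal sets, lower expectations, independence concepts, laws of large numbers, undecidability.

## 1 Introduction

For Kuznetsov [12], independence of $X$ and $Y$ means that expectation intervals multiply:

$$\mathbb{E}[f(X)g(Y)] = \mathbb{E}[f(X)] \times \mathbb{E}[g(Y)] \tag{1}$$

for all bounded $f$ and $g$. The largest credal set with given marginals that obeys (1) is called Kuznetsov's extension [3]. Cozman [4] described this set, for two finitely generated marginals, by finitely many linear inequalities. He showed that it is the strong extension when one variable is binary, observed that it can be complicated otherwise, and asked how to manipulate it efficiently. Later work treated several variables and gave an algorithm based on column generation [5].

This paper examines that question for repeated trials with a common marginal $K$, a rational polytope. Laws of large numbers bound the average of a function of one trial by its marginal expectation interval [6]. We consider functions of $k$ consecutive trials, such as indicators of patterns, and find exactly which marginals allow exact computation.

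If $K$ is a simplex, polynomial time suffices (Theorem 3). **For every other $K$ there is a window length $k$ for which no algorithm decides whether the long-run lower expectation is nonnegative** (Theorem 5). Moreover, no finite system of polynomial inequalities describes the possible stationary probabilities of patterns of that length. With finitely many trials and position-dependent functions, the exact problem is EXP-complete (Theorem 6). These results apply already to a ternary variable whose probabilities are only known to lie in $[1/4,2/5]$.

Kuznetsov's extension is known in convexity theory as the maximal tensor product [14]. Aubrun, Lami and Palazuelos [1] proved that, for two polytopes, it differs from the strong extension exactly when neither is a simplex. Our main tool, Theorem 4, shows that powers of any such polytope contain all rational polyhedral cones, in a sense made precise below.

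Related questions arise in physics. Marginals of ordinary stationary sequences form polytopes [17], while for two-dimensional random fields they lead to undecidable problems and to sets that are not semialgebraic [16]. Stationary no-signalling chains, a special case of our model, have been studied through linear relaxations [17, 18]. Our results show that no such relaxation is exact for long windows. Massar [13] obtains undecidability on chains by adding joint measurements to a theory, whereas here only products of marginal constraints occur. Finally, no-signalling games are known to be EXP-hard when alphabets grow and the payoff involves all players [10].

Sections 2 and 3 collect the background and treat simplices. Section 4 proves universality, and Section 5 uses it to encode computations. Section 6 contains the main result and its consequences, some of which concern epistemic independence.

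## 2 Credal sets, cones, products

All variables take values in a finite set $\Omega$. A *credal set* is a set of probability densities, and it assigns to a function $h$ an interval $\mathbb{E}[h]=[\underline{E}[h],\overline{E}[h]]$ of expectations [15]. Throughout, $K$ is a fixed credal set on $\Omega$, the convex hull of finitely many rational densities. It is a *simplex* if its vertices are affinely independent, as happens for binary variables and for $\epsilon$-contaminations. The *strong extension* of copies of $K$ is the convex hull of the products of members of $K$.

By a *cone* we mean a pointed rational polyhedral cone, regarded as a subset of its linear span. We write $C$ for the cone generated by $K$. A nonzero vector is *extreme* if it spans a one-dimensional face. A linear form is *positive* if it is nonnegative on the cone, and a linear map is *positive* if it sends one cone into another. We identify a function with the form that gives its expectation. Thus $f$ is a positive form on $C$ when $\underline{E}[f]\ge0$.

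The maximal tensor product of cones $A_1,\dots,A_n$ is

$$A_1\boxtimes\dots\boxtimes A_n=\{x : (f_1\otimes\dots\otimes f_n)(x)\ge0 \text{ for all positive } f_1,\dots,f_n\},$$

where $x$ ranges over the tensor product of the spans. It suffices to take each $f_i$ from a finite system of inequalities defining $A_i$. By Farkas' lemma, the positive forms on the product are the sums of products of positive forms, so $\boxtimes$ is associative. The product contains $x_1\otimes\dots\otimes x_n$ whenever $x_i\in A_i$, and tensor products of positive maps are positive.

## 3 Kuznetsov's extension for sequences

Let $K_n$ be the set of densities in $C^{\boxtimes n}$. The marginal of $K_n$ on any $j$ variables is $K_j$. We first record the version for $n$ variables of Theorem 3 in [4].

**Theorem 1** *The set $K_n$ is the largest credal set with marginals $K$ that satisfies (1) for any two disjoint groups of variables.*

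*Proof.* In any such credal set, induction gives $\underline{E}[\prod_i f_i(X_i)]\ge0$ whenever all $\underline{E}[f_i]\ge0$. Take one factor to be $\pm f$, where $f$ has expectation zero throughout $K$, and the others to be indicators. This shows that every member lies in $(\operatorname{span}C)^{\otimes n}$, and hence in $K_n$.

Conversely, let $f$ and $g$ depend on disjoint groups and have intervals $[a,b]$ and $[c,d]$ under $K_n$. The four functions

$$(f-a)(g-c),\quad (f-a)(d-g),\quad (b-f)(g-c),\quad (b-f)(d-g)$$

have nonnegative expectations and add up to $(b-a)(d-c)$. Their combination with coefficients $bd,bc,ad,ac$ is $(b-a)(d-c)fg$. So $E[fg]\in[a,b]\times[c,d]$. (For degenerate intervals, enlarge them and pass to the limit.) Product densities attain the endpoints. $\square$

Let $K_\infty$ consist of the probability measures on $\Omega^{\mathbb N}$ whose marginals lie in the sets $K_n$. Let $F_k$ be the set of marginals, on $k$ consecutive variables, of its stationary members. The set $F_k$ is convex and compact. For a function $h$ on $\Omega^k$, define the *long-run lower expectation*

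$$\underline{E}_\infty[h]=\min_{P\in F_k}E_P[h].$$

Given $P\in K_n$, concatenate independent copies of $P$ and discard a number of initial variables drawn uniformly from $\{0,\dots,n-1\}$. The result is a stationary member of $K_\infty$, which we call the *repetition* of $P$. Standard arguments now justify the name of $\underline{E}_\infty$.

**Theorem 2** *Put $h_i=h(X_i,\dots,X_{i+k-1})$ and, for $n\ge k$, $e_n=\underline{E}[h_1+\dots+h_{n-k+1}]$. Then*

$$\left|e_n-n\underline{E}_\infty[h]\right|\le (k-1)\max|h|. \tag{2}$$

*Under every member of $K_\infty$, almost surely $\liminf_n \frac1n\sum_{i\le n}h_i\ge\underline{E}_\infty[h]$. Under some member, the averages converge almost surely to $\underline{E}_\infty[h]$.*

*Proof.* A minimizing stationary measure gives $e_n\le(n-k+1)\underline{E}_\infty[h]$. The repetition of a minimizer for $e_n$ gives $n\underline{E}_\infty[h]\le e_n+(k-1)\max|h|$. This proves (2).

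Cut the sequence into segments of length $n$. Indicators are positive forms, so the conditional density of a segment given the past lies in $K_n$. The strong law for bounded martingale differences bounds the lower limit of the averages from below by $(e_n-(k-1)\max|h|)/n$. Now let $n$ grow. Under a minimizing stationary measure, the ergodic theorem gives a limit whose mean is $\underline{E}_\infty[h]$, so that limit equals $\underline{E}_\infty[h]$ almost surely. $\square$

Thus linear programming approximates $\underline{E}_\infty[h]$ to any accuracy. For simplices, known facts [14, 17] give the exact value.

**Theorem 3** *If $K$ is a simplex, then $K_n$ is the strong extension and $F_k$ is a polytope. Given rational tables, both $\underline{E}_\infty[h]$ and $\underline{E}[\sum_i h^{(i)}(X_i,\dots,X_{i+k-1})]$ can be computed in polynomial time.*

*Proof.* The vertices of $K$ form a basis of the span of $C$, and the dual basis consists of positive forms. So each member of $K_n$ is a unique mixture of products of vertices. The finite sum can be minimized over sequences of vertices by dynamic programming.

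By uniqueness, stationary members of $K_\infty$ correspond to stationary random sequences of vertices. The marginals of those sequences on $k$ positions are exactly the densities whose first and last $k-1$ positions have the same distribution, since any such density has a stationary Markov extension. Hence $F_k$ is a linear image of an explicit polytope of size polynomial in $|\Omega|^k$. $\square$

## 4 Universality of Kuznetsov's extensions

For a vector $z$ in a cone $B$, the *quotient* $B/z$ is the image of $B$ modulo the span of the smallest face containing $z$. A vector $x$ satisfies the defining inequalities that are tight at $z$ exactly when $x+tz\in B$ for large $t$. So $B/z$ is obtained by keeping only those inequalities and factoring out their common kernel.

A *minor* of $B$ is a cone obtained from $B$ by a finite sequence of faces, quotients and rational linear isomorphisms.

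**Lemma 1** *(a) A product of faces is a face of the product, and a product of minors is a minor of the product.*

*(b) Let $A$ be a minor of $B$, and let $y$ be a rational extreme vector of $A$. There are rational positive maps $\pi:B\to A$ and $\iota:A\to B$ such that $\pi\iota$ is the identity and $\iota y$ is extreme in $B$.*

*Proof.* In both parts it suffices to treat a single operation.

(a) Let $B'$ be the other factor. If $A$ is the face of $B$ where a positive form $f$ vanishes, then $A\boxtimes B'$ is the face of $B\boxtimes B'$ where $f\otimes g$ vanishes for all positive $g$. For quotients, take $z'$ interior to $B'$. If $g$ is a nonzero positive form, $f\otimes g$ is tight at $z\otimes z'$ exactly when $f$ is tight at $z$. Hence $(B/z)\boxtimes B'\cong(B\boxtimes B')/(z\otimes z')$.

(b) Suppose $A$ is the face where $f$ vanishes. Let $\iota$ be the inclusion, $\pi'$ a linear projection onto the span of $A$, and $x_0$ an interior vector of $A$. Put $\pi x=\pi'x+tf(x)x_0$. Each extreme ray of $B$ either lies in $A$ or has $f>0$, so $\pi$ is positive for large $t$.

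Suppose $A=B/z$, with quotient map $\pi$. Some extreme vector $y'$ of $B$ has $\pi y'=y$. Choose a linear right inverse $\iota'$ of $\pi$ with $\iota'y=y'$, and a positive form $f$ that vanishes, within $A$, exactly on the ray of $y$. Put $\iota x=\iota'x+tf(x)z$. Then $\iota y=y'$, and for large $t$ the other extreme rays of $A$ are also sent into $B$. $\square$

The next construction lets us impose constraints on an array one line at a time. An *epigraph cone* with finite alphabet $L$ has the form

$$\{(x,x_*)\in\mathbb R^L\times\mathbb R:\ x\ge0,\ \ x_*\ge\lambda(x)\text{ for }\lambda\in\Lambda\},$$

where $\Lambda$ is a nonempty finite set of linear forms. Each nonempty $\Lambda'\subseteq\Lambda$ defines a *sector*: the set of $x\ge0$ at which every $\lambda\in\Lambda'$ attains $\max_{\lambda\in\Lambda}\lambda(x)$. A *line* of an array is obtained by fixing all indices but one.

**Lemma 2** *Let $B_1,\dots,B_n$ be epigraph cones with alphabets $L_1,\dots,L_n$. Let $A$ be the cone of nonnegative arrays on $L_1\times\dots\times L_n$ in which some specified entries vanish and some specified lines lie in specified sectors of the corresponding $B_i$. Then $A$ is a minor of $B_1\boxtimes\dots\boxtimes B_n$.*

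*Proof.* Members of the product are arrays on $\prod_i(L_i\cup\{*\})$. They obey three kinds of inequalities:

1. Entries without stars are nonnegative.
2. An entry with one star is at least the value of each $\lambda$ on the corresponding line.
3. An entry with $j\ge2$ stars is at least certain linear combinations of entries with fewer stars.

Let $F$ be the face on which the specified entries vanish and, for each specified line, the inequalities of the second kind with $\lambda\in\Lambda'$ are equalities. Deleting the starred entries maps $F$ into $A$. This map is onto. Indeed, given an array in $A$, set each entry with one star to its least allowed value, and each entry with $j\ge2$ stars to $t^j$ for large $t$.

Define $z\in F$ as follows. Entries without stars are $0$. Entries with one star are $0$ on specified lines and $1$ elsewhere. Entries with $j\ge2$ stars are $t^j$ for large $t$. The inequalities tight at $z$ are those of the first kind, and those of the second kind on specified lines. On the span of $F$, their common kernel is the kernel of the deletion map. So $F/z\cong A$. $\square$

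**Theorem 4** *If $K$ is not a simplex, every pointed rational polyhedral cone is a minor of $C^{\boxtimes m}$ for some $m$.*

The first step of the proof, a reduction to polygons, comes from [1, 9]. The statement is in the spirit of the universality of three-way transportation polytopes [8].

*Proof.* Call a cone *available* if it is a minor of a power of $C$. By Lemma 1(a), products and minors of available cones are available.

*Step 1: a polygon.* Among the minors of $C$ whose base is not a simplex, take one of least dimension. All facets and all vertex figures of its base are simplices. In dimension three or more, only simplices have this property. So the base is a polygon with at least four sides.

Choose a vertex $z$. Take as coordinates the forms $x_0,x_1$ of its two edges and a form $x_*$ with $x_*(z)=1$. The other edges give inequalities $x_*\ge\lambda(x_0,x_1)$, so we have an epigraph cone with alphabet $\{0,1\}$. There are at least two such edges, and their sectors subdivide the quadrant. The sector containing $(1,0)$ is, after rescaling, $\{0\le x_1\le x_0\}$.

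*Step 2: partitions.* For any partition of a finite alphabet $L$ into groups, we show that the epigraph cone

$$\Big\{(x,x_*):\ x\ge0,\ \ x_*\ge\sum_{\sigma\in G}x_\sigma\text{ for each group }G\Big\} \tag{3}$$

is available. Apply Lemma 2 with one polygon for each letter, so that entries are indexed by subsets of $L$. For each group $G=\{\sigma_1,\dots,\sigma_s\}$, form the chain $\emptyset\subset\{\sigma_1\}\subset\{\sigma_1,\sigma_2\}\subset\dots\subset G$. Set all entries outside these chains to zero. Use the sector of Step 1 to make the entries nonincreasing along each chain. The resulting cone is (3), with entry $x_*$ at $\emptyset$ and entry $x_{\sigma_j}+\dots+x_{\sigma_s}$ at $\{\sigma_1,\dots,\sigma_j\}$.

*Step 3: linear equations.* Through its facet forms, any cone is isomorphic to $\{x\ge0:Mx=0\}$ for an integer matrix $M$. Replace each coordinate by many "plus" and "minus" copies, and equate each of its plus copies with each of its minus copies. Represent an integer coefficient by that many copies of the appropriate sign. Now each equation equates a sum of distinct plus coordinates with a sum of distinct minus coordinates, and each coordinate occurs in some equation.

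Apply Lemma 2 to two cones (3). The letters of the first are the coordinates, grouped by sign. The letters of the second are the equations, each in its own group. Impose the following constraints.

- The entry $(j,e)$ is zero unless coordinate $j$ occurs in equation $e$.
- The line with $e$ fixed lies in the sector where the two groups have equal sums.
- The line with $j$ fixed lies in the sector where all equations containing $j$ have maximal, hence equal, entries.

The resulting cone is isomorphic to the given one. $\square$

## 5 Encoding computations in Kuznetsov's extensions

In this section $K$ is not a simplex. We construct a local penalty that forces a member of the extension to carry out a computation. Checking a sum over a computation history by local penalties is an idea from quantum complexity [11]. Here the sum has negative terms, and the work lies in keeping it inside the extension.

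**Machines.** A *rule* $r$ consists of a letter $\sigma_r$, a set $H_r$ of one or two other letters, a rational *gain* $g_r\ge1/2$, and a set of pairs of letters called *contexts*. The rule applies at a cell holding $\sigma_r$ whose two neighbors form a context. It replaces $\sigma_r$ by a letter of $H_r$.

Take an alternating Turing machine with one tape [2]. Each instruction either changes the state and writes without moving, or moves deterministically without writing. The machine never returns to its initial state $q_0$ and never visits the left end marker $\#$. It never creates a blank $\diamond$, and it overwrites a blank before leaving it.

As letters we use the tape symbols (*plain* letters), *head* letters $[q,a]$, and *arrival* letters $\langle q,a\rangle$. An instruction without movement is a rule on head letters, with all contexts allowed. An existential choice is a rule with $|H_r|=2$. A universal choice consists of several rules with the same $\sigma_r$. A move from $[q,a]$ into state $q'$ uses three rules:

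1. A plain letter $a'$ next to $[q,a]$, on the side of the move, becomes $\langle q',a'\rangle$.
2. The letter $[q,a]$, next to an arrival letter, becomes $a$.
3. The letter $\langle q',a'\rangle$, between plain letters, becomes $[q',a']$.

The *computation tree* has the word $\#\,[q_0,\diamond]\,\diamond\,\diamond$ at its root. A node has one child for each applicable rule $r$ and each letter of $H_r$. When a rule replaces the letter $\diamond$, we append another $\diamond$. The following properties are immediate from the rules.

- Every word starts with $\#$, ends with $\diamond\diamond$, and has no other letter $\diamond$.
- All rules applicable to a word apply at one cell, the *active* cell, which is neither first nor last. Adding plain letters at the ends does not change this.
- The active cell of a node equals, or is adjacent to, that of its parent.

For a node $v$, let $\ell_v$ be the length of its word and $w_v$ the product of the gains on the path from the root.

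**Blocks.** Let $A$ be the cone with a coordinate $p_\sigma$ for each letter and a coordinate $s_r$ for each rule, defined by

$$p_\sigma\ge0,\qquad s_r\ge0,\qquad s'_r:=s_r+\sum_{\sigma\in H_r}p_\sigma-g_rp_{\sigma_r}\ge0. \tag{4}$$

Let $z_r$ be the unit vector of the coordinate $s_r$. Let $\delta_\sigma$ be the unit vector of $p_\sigma$ plus $\sum_{r:\sigma_r=\sigma}g_rz_r$. These vectors lie in $A$, and $s'_r(\delta_\sigma)$ is $1$ if $\sigma\in H_r$ and $0$ otherwise. Each $\delta_\sigma$ is extreme, because it has only one nonzero $p$-coordinate and, for each $r$, either $s_r$ or $s'_r$ vanishes on it.

Theorem 4 and Lemma 1(b) give positive maps $\pi_0:C^{\boxtimes m}\to A$ and $\iota_0:A\to C^{\boxtimes m}$, with $\pi_0\iota_0$ the identity and $\iota_0\delta_\diamond$ extreme. We add a marker that identifies where a group of variables starts. Take two vertices $P_0,P_1$ of $K$, and positive forms $f_0,f_1$ with $f_i(P_i)=1$ and $f_i(P_{1-i})=0$. Put

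$$\pi=f_1^{\otimes(m+1)}\otimes f_0^{\otimes(m+1)}\otimes\pi_0,\qquad \iota x=P_1^{\otimes(m+1)}\otimes P_0^{\otimes(m+1)}\otimes\iota_0x.$$

Again $\pi\iota$ is the identity, and $\iota\delta_\diamond$ is extreme by Lemma 1(a).

Divide the variables into consecutive *blocks* of length $\mu=3m+2$. Through $\pi$, we regard $p_\sigma$, $s_r$ and $s'_r$ as rational functions of a block. They are positive forms. Rescale $\pi$, and $\iota$ inversely, so that each $1-p_\sigma$ is also a positive form. Then deleting a factor $p_\sigma$ from a product of positive forms on distinct blocks cannot decrease its expectation.

Let $\tau$ be a rational positive form that vanishes, within $C^{\boxtimes\mu}$, exactly on the ray of $\iota\delta_\diamond$. Then $p_\diamond+\tau$ is strictly positive on $K_\mu$. Fix an integer $\kappa\ge1$ such that $\kappa(p_\diamond+\tau)-1$ is a positive form and each $\iota\delta_\sigma$ has total mass at most $\kappa$.

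The penalty is the following function of three blocks:

$$D=\sum_r\ \sum_{(\sigma,\sigma')\text{ context of }r}p_\sigma\otimes s_r\otimes p_{\sigma'}\ +\ \sum_{\sigma\ne\diamond}p_\sigma\otimes p_\diamond\otimes\tau. \tag{5}$$

For a word $c$, put $p_c=\bigotimes_ip_{c_i}$, a function of the first $|c|$ blocks. Write $p_v$ when $c$ is the word of node $v$, and $S$ when it is the word of the root. Finally, put $\rho_v=\kappa^{\ell_v}/w_v$.

A small penalty forces weight to pass from a node to its children.

**Lemma 3** *Take a member of $K_\infty$ or of $K_{N\mu}$ with $E[D]\le\epsilon$ on every three consecutive blocks, and put $y_v=\rho_vE[p_v]$. Suppose $r$ applies at $v$, and the words of the resulting children $v'$ fit in the available blocks. Then*

$$y_v\le\sum_{v'}y_{v'}+4\kappa\rho_v\epsilon. \tag{6}$$

*Proof.* In $p_v$, replace the factor at the active cell by $s'_r$. The result has nonnegative expectation. Expand it using (4). The term containing $s_r$ has expectation at most $\epsilon$, because deleting all but three factors leaves a term of $D$. So

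$$g_rE[p_v]\le\sum_{c'}E[p_{c'}]+\epsilon,$$

where $c'$ ranges over the rewritten words, before any blank is appended.

If a blank must be appended, there is a single $c'$, and it ends with $\sigma\diamond$ for some $\sigma\ne\diamond$. Then

$$E[p_{c'}]\le\kappa E[p_{c'}\otimes(p_\diamond+\tau)]\le\kappa E[p_{v'}]+\kappa\epsilon.$$

In either case, multiply by $\rho_v/g_r$ and use $(1+\kappa)/g_r\le4\kappa$. $\square$

For the converse, define a *run* to be a finite subtree, containing the root, that has exactly one child for each rule applicable at each of its nodes.

**Lemma 4** *Take a run, and pad its words with blanks to a common length $N$. There is $P\in K_{N\mu}$ with the following properties.*

*(a) Under $P$, we have $E[S]>0$ and $E[D]=0$ on every three consecutive blocks. Also $E[p_\sigma]=0$ on block $i$, unless some word of the run has $\sigma$ in cell $i$.*

*(b) Under the repetition of $P$, we have $E[S]>0$ and $E[D]=0$. If a letter $\sigma$ occurs only once in the run, at a leaf $v$, then $E[p_\sigma]\le w_v\kappa^{\ell_v}E[S]$.*

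*Proof.* For a node $v$ with padded word $c$, put $\Delta_v=\bigotimes_i\delta_{c_i}$. At a leaf, put $U_v=V_v=0$. At any other node, let $j$ be the active cell and let $\zeta_v=\sum g_rz_r$, summed over the rules applicable at $v$. Then:

- $U_v$ is $\Delta_v$ with its $j$th factor replaced by $\zeta_v$.
- If $v$ was produced by a rule $r$ at a cell $i\ne j$, then $V_v$ is $U_v$ with its $i$th factor replaced by $z_r$. Otherwise $V_v=0$.

Summing over the run, define

$$W=\sum_v w_v(\Delta_v-U_v+V_v).$$

*The tensor $W$ lies in $A^{\boxtimes N}$.* Let $\Phi=\bigotimes_i\phi_i$ be a product of forms from (4), and suppose the term of $v$ in $\Phi(W)$ is negative. We have $\Phi(V_v)\ge0$. The only factor of $\Delta_v-U_v$ that can lie outside $A$ is $\delta_{c_j}-\zeta_v$. The only forms from (4) that are negative on this factor are the $s'_r$ with $r$ applicable, and these take the value $-g_r$. So $\phi_j=s'_r$ for such an $r$, and the term of $v$ is at least $-w_vg_r\Pi$, where $\Pi=\prod_{i\ne j}\phi_i(\delta_{c_i})\ge0$.

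Let $v'$ be the child of $v$ for the rule $r$. Then $\Phi(\Delta_{v'})=\Pi$. We claim that $\Phi(U_{v'})=\Phi(V_{v'})$. There are three cases.

1. If $v'$ is a leaf, both tensors are zero.
2. If the active cell of $v'$ is $j$, then $V_{v'}=0$. The rule $r$ does not apply at $v'$, so $s'_r(\zeta_{v'})=0$ and $\Phi(U_{v'})=0$.
3. Otherwise the two tensors differ only in their $j$th factors, and $s'_r$ equals $1$ on both.

Hence the term of $v'$ is $w_{v'}\Pi=w_vg_r\Pi$, which is nonnegative and compensates the term of $v$. Distinct nodes have distinct children, so $\Phi(W)\ge0$.

*The penalty vanishes.* Consider any of the product tensors $\Delta_v-U_v$ and $V_v$, or a concatenation of such tensors. Call the two replaced factors of a nonzero $V_v$ *holes*. They are adjacent, and every $p_\sigma$ vanishes on them. Any other factor has the same $p$-coordinates as the $\delta_\sigma$ of its letter.

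Suppose a term $p_\sigma\otimes s_r\otimes p_{\sigma'}$ of $D$ is nonzero on three consecutive factors. The outer factors are not holes, so neither is the middle one. The outer letters form a context of $r$, and the middle letter must be $\sigma_r$. Thus $r$ applies there, and the middle factor is $\delta_{\sigma_r}-\zeta_v$. But $s_r$ vanishes on this vector, a contradiction.

A term $p_\sigma\otimes p_\diamond\otimes\tau$ can be nonzero only if its third cell is the second blank of a word. The factor there is always $\delta_\diamond$, and $\tau(\iota\delta_\diamond)=0$.

*The density.* Let $M\ge1$ be the mass of $\iota\delta_\diamond$. The letter $[q_0,\diamond]$ occurs only at the root, where its cell is active. So $S$ takes the value $M^{N-4}>0$ on $\iota^{\otimes N}W$. Normalize $\iota^{\otimes N}W$ to obtain $P$. Part (a) follows from what we have shown.

If $\sigma$ occurs only once, at a leaf $v$, then only $w_v\Delta_v$ contributes to $p_\sigma$. Summed over all blocks, the values of $p_\sigma$ on $\iota^{\otimes N}W$ are at most $w_v\kappa^{\ell_v}M^{N-\ell_v}\le w_v\kappa^{\ell_v}M^{N-4}$.

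To obtain (b), it remains to see that $D$, $S$ and $p_\sigma$ have expectation zero at shifts that are not multiples of $\mu$. Each of their terms starts with $m+1$ factors $f_1$, followed by $m+1$ factors $f_0$. For a nonzero expectation, the factors $f_1$ must avoid the marker positions carrying $P_0$. Only $m$ positions separate consecutive markers, so the last $f_1$ falls on a marker position carrying $P_1$. The next factor is $f_0$, so this must be the last such position of its marker. The shift is therefore a multiple of $\mu$. $\square$

## 6 Undecidability of long-run lower expectations

We can now prove the main result. The proof uses a single machine, which guesses an integer $j$ and tests whether the $j$th Turing machine halts. The coefficients of $h$ make all guesses but one unprofitable.

**Theorem 5** *Let $K$ be a credal set with finitely many rational vertices that is not a simplex. There is a $k$ such that:*

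*(a) Given a rational function $h$ on $\Omega^k$, it is undecidable whether $\underline{E}_\infty[h]\ge0$. More precisely, this problem is $\Pi^0_1$-complete.*

*(b) The set $F_k$ is not semialgebraic.*

*Proof.* *The machine.* It works in stages $j=1,2,\dots$. In stage $j$ it runs a counter of $j$ bits through all its values. It then chooses existentially between starting stage $j+1$ and *committing* to $j$. After committing, it splits universally into three branches, each with its own states:

1. Simulate the $j$th Turing machine on the empty input, and stop if it halts.
2. Stop at once, on a special head letter $u$.
3. Run a counter of $j^2$ bits through all its values, and stop on a special head letter $d$.

Whenever it enters a new cell, the machine walks to its first work cell and back. Rules of the third branch have gain $1/2$, and all other rules have gain $2$.

Apply Section 5 to this machine and put $k=4\mu$. At depth $t$ the tree has $O(t)$ nodes, with words of length $O(\sqrt t)$. Outside the third branches, these nodes have $w_v=2^t$. So the sum of $\rho_v$ over all nodes outside the third branches is bounded by some integer $R$.

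*The functions.* Let $u_j$ and $d_j$ be the leaves of the second and third branches after committing to $j$. Stage $j$ uses $O(j)$ cells and takes between $2^j$ and $2^{j+O(\log j)}$ steps. The third branch uses $O(j^2)$ cells and takes between $2^{j^2}$ and $2^{j^2+O(\log j)}$ steps. Hence, for large $j$,

$$\log_2\frac{w_{u_{j+1}}}{w_{u_j}}\ge2^{j+1},\qquad \log_2w_{u_j}=2^{j+O(\log j)},\qquad \log_2\frac1{w_{d_j}}=2^{j^2+O(\log j)}. \tag{7}$$

For an integer $J$, put

$$\alpha_J=\sum_{j<J}\rho_{d_j},\qquad \beta_J=2\rho_{u_{J+1}},\qquad \gamma_J=4\kappa(R+R_J),$$

where $R_J$ is the sum of $\rho_v$ over the third branches with $j<J$. These rational numbers are computable from $J$. By (7), $\beta_J\ge\sum_{j>J}\rho_{u_j}$ for large $J$, and

$$\eta_J:=\alpha_Jw_{d_J}\kappa^{\ell_{d_J}}+\beta_Jw_{u_J}\kappa^{\ell_{u_J}}\longrightarrow0.$$

From now on $J$ is large enough that this bound on $\beta_J$ holds and $\eta_J<1$. Define the following functions of $k$ variables:

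$$G_J=\alpha_Jp_d+\beta_Jp_u+\gamma_JD,\qquad h_J=G_J-S.$$

*Suppose the $J$th machine halts.* Committing to $J$ gives a run in which $u$ and $d$ each occur once. Lemma 4(b) gives a stationary member of $K_\infty$ with

$$E[D]=0,\qquad E[S]>0,\qquad E[G_J]\le\eta_JE[S]. \tag{8}$$

So $\underline{E}_\infty[h_J]<0$.

*Suppose the $J$th machine does not halt.* Take any stationary member of $K_\infty$, and put $\epsilon=E[D]$. Form a subtree by keeping both outcomes of each existential choice and one branch after each commitment to $j$: the third if $j<J$, the first if $j=J$, and the second if $j>J$. Its leaves are the $d_j$ with $j<J$ and the $u_j$ with $j>J$. The sum of $\rho_v$ over the subtree is at most $R+R_J$.

Add the inequalities (6) over the internal nodes of this subtree of depth less than $t$. The nodes at depth $t$ contribute at most the sum of their $\rho_v$, which tends to zero as $t$ grows. By stationarity, $y_{d_j}\le\rho_{d_j}E[p_d]$ and $y_{u_j}\le\rho_{u_j}E[p_u]$. At the root, $y_v=\kappa^4E[S]\ge E[S]$. Therefore

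$$E[S]\le\alpha_JE[p_d]+\beta_JE[p_u]+\gamma_J\epsilon=E[G_J], \tag{9}$$

and $\underline{E}_\infty[h_J]\ge0$.

This reduces nonhalting to the problem in (a). That problem is in $\Pi^0_1$ because, by (2), $\underline{E}_\infty[h]\ge0$ exactly when $e_n\ge-(k-1)\max|h|$ for all $n\ge k$.

For (b), suppose $F_k$ is semialgebraic. By the Tarski–Seidenberg theorem, so is

$$Y=\{(\alpha,\beta):\ \underline{E}_\infty[\alpha p_d+\beta p_u+\gamma D-S]\ge0\text{ for some }\gamma\}.$$

By (8) and (9), $(\alpha_J,\beta_J)\in Y$ exactly when the $J$th machine does not halt. By (7), $\beta_J\to0$ and $\alpha_J\beta_J^q\to\infty$ for every $q$. So any nonzero real polynomial has eventually constant sign at $(\alpha_J,\beta_J)$: among its monomials of highest degree in $\alpha$, the one of lowest degree in $\beta$ dominates. Membership in $Y$ is then eventually constant. This is impossible, since infinitely many machines halt and infinitely many do not. $\square$

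In particular, no linear or semidefinite program, even with auxiliary variables, describes $F_k$. The same lemmas settle the exact problem for finitely many variables.

**Theorem 6** *Let $K$ be as in Theorem 5. There is a $k$ for which the following problem is EXP-complete: given rational functions $h^{(1)},\dots,h^{(n-k+1)}$ on $\Omega^k$, decide whether $\underline{E}[\sum_ih^{(i)}(X_i,\dots,X_{i+k-1})]\ge0$ under $K_n$.*

*Proof.* The problem is a linear program of exponential size, so it is in EXP.

Alternating polynomial space equals EXP [2]. By padding and adding a clock, some EXP-complete language is accepted by an alternating machine that stays on its input cells and has only finite computations. Precede it by a phase that guesses the input existentially, from left to right, up to an end marker. Each guess is announced by a dedicated head letter in the cell concerned. Give all rules gain $4$, and put $k=4\mu$.

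For an input $x$, put $N=|x|+4$ and $n=N\mu$. Call a letter *bad* in cell $i$ if it is rejecting, or if it announces a guess that disagrees with $x$ followed by the end marker. Cut the tree at nodes with a bad letter. What remains is finite, with words of length at most $N$. Let $G$ be the sum of $D$ over all triples of consecutive blocks, plus the sum of $p_\sigma$ on block $i$ over all $\sigma$ bad in cell $i$. Put

$$h=8\kappa^{N+1}G-S.$$

This function has the required form and is computable in polynomial time.

If $x$ is accepted, there is a run without bad letters, and Lemma 4(a) gives $\underline{E}[h]<0$. Otherwise we can select one rule at each node so that every leaf reached has a bad letter. The selected subtree has at most $2^t$ nodes at depth $t$, so its values $\rho_v$ add up to at most $2\kappa^N$. For any member of $K_n$, put $\epsilon=E[G]$. Each leaf has $y_v\le\rho_v\epsilon$. Adding the inequalities (6) gives $E[S]\le8\kappa^{N+1}\epsilon$, so $\underline{E}[h]\ge0$. As EXP is closed under complement, the proof is complete. $\square$

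Since $\mathrm{P}\ne\mathrm{EXP}$, Theorems 3 and 6 separate simplices from the other marginals without any unproved assumption.

We end with a class of marginals for which more can be said. The *epistemic extension*, or independent natural extension, consists of the densities under which each variable has its conditional density in $K$, given any values of all the others that have positive probability [7]. The next result also shows that conditioning can rule out approximation. Scaled suitably, two nonnegative functions $f,f'$ of a window are the likelihoods of two exclusive signals. The upper probability of the first signal, given that one of the two occurs, is

$$\sup\left\{\frac{E_P[f]}{E_P[f+f']}:\ P\in F_k,\ E_P[f+f']>0\right\}. \tag{10}$$

**Theorem 7** *Suppose $K$ consists of all densities satisfying some rational linear equations, and is not a simplex. Then Theorems 5 and 6 also hold for the epistemic extension. Moreover, for the $k$ of Theorem 5, no algorithm approximates (10), for all nonnegative rational $f,f'$ for which it is defined, within a fixed error smaller than $1/2$.*

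*Proof.* Within its span, $C$ is defined by nonnegativity alone. So $C^{\boxtimes n}$ consists of the nonnegative arrays whose lines all lie in the span of $C$. Hence $K_n$ is the epistemic extension.

By Farkas' lemma, the positive forms $S$ and $G_J$ can now be represented by nonnegative rational functions. Take $f=S$ and $f'=MG_J$ for a fixed integer $M$. The repetition of the normalized product of the vectors $\iota\delta_\sigma$ along the root word has $E[S]>0$, so (10) is defined. By (9), it is at most $1/(1+M)$ if the $J$th machine does not halt. By (8), it is at least $1/(1+M\eta_J)$ otherwise. For large $M$, and then large $J$, an approximation would distinguish the two cases. $\square$

**Example 1** Let each $X_i$ be a pair of bits, and assess only that the first bit is fair. Then $K$ is a square, and Theorem 7 applies. Read the first bit as an input and the second as an output. The members of $K_n$ are then the no-signalling boxes with $n$ parties, fed with independent uniform inputs. So for long enough windows, the marginals of stationary no-signalling chains with binary inputs and outputs do not form a semialgebraic set, and validity of rational linear inequalities for them is undecidable. $\square$

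## 7 Conclusion

Among rational polytopes, simplices are exactly the marginals for which Kuznetsov's condition allows exact computation of long-run lower expectations at every window length. This explains the special role of binary variables in [4]: their credal sets are always simplices. Any other marginal generates all rational cones as minors, and with them arbitrary computations.

The window lengths in our proofs are large and depend on $K$. It remains open how short they can be for a ternary variable, and how efficiently $\underline{E}_\infty[h]$ can be approximated.
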